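# An Elementary Bound on Eve's Information in Covert Quantum Key Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the security theorem of Tahmasbi and Bloch for covert quantum key distribution with pulse-position modulation. We keep their assumptions: the signals first cross a known channel outside the adversary's control, and the adversary applies the same isometry to every symbol. The theorem rests on a bound for the relative entropy at the output of a complementary channel, for two inputs that are close to pure states up to a common mixed factor. That bound was derived from the recoverability refinement of the data processing inequality. We avoid recovery maps by following the affinity $\operatorname{tr}(\sqrt\rho\sqrt\sigma)$ through the channel, using only basic properties of the fidelity, the Cauchy–Schwarz inequality, a quadratic minimization, and two scalar integrals. The proof holds on separable Hilbert spaces, and the resulting bound is at least as strong as the original for all parameters.

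## I. Introduction

Quantum key distribution (QKD) lets two parties, Alice and Bob, infer from their own observations how much an adversary, Eve, may have learned [1, 2]. Covert communication asks in addition that Eve be unable to tell whether anything is being sent, which typically limits $n$ channel uses to $O(\sqrt n)$ bits [3, 4]. The two goals are hard to combine. Agreeing in advance on secret transmission times [5] consumes more key than it generates, while sparse signaling [6] expands a key against a known attack but needs complex post-processing.

Tahmasbi and Bloch [7] proposed an intermediate protocol based on pulse-position modulation (PPM). Their central result is a security theorem against an unknown attack repeated on each symbol [7, Theorem 3]. Its substance is an information–disturbance inequality [7, Theorem 4]: if two nearly pure, non-orthogonal signals remain distinguishable enough for Bob, their relative entropy must drop by a definite amount on the way to Eve.

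The only proof we know is the original one. It invokes the recoverability theorem [8, 9] to reverse Eve's channel approximately, dilates the recovery map, and carries the errors through three lemmas on fidelities. The recoverability theorem is itself a substantial result, whose proofs use complex interpolation [8, 9], pinching of many copies [10], or Poisson integrals on a strip [11].

We show here that no recovery map is needed. We compare the affinity $\operatorname{tr}(\sqrt{\rho^1}\sqrt{\rho^0})$ of the two signals at the input and at Eve's output, in three steps.

1. The affinity cannot grow unless the relative entropy drops (Lemma 1).
2. If Bob's fidelity is small, Eve's affinity is large (Lemma 2).
3. For nearly pure signals, the input affinity is not much larger than the input fidelity (Lemma 3).

The second step is a trace inequality of Baumgartner [12], applied to purifications. The first uses the quadratic variational formula of Pusz and Woronowicz [13] and Kosaki [14]. The closest earlier arguments are those of Carlen and Vershynina [15] and Gao and Wilde [16]. Following Petz [17], they write the loss of relative entropy as the integral of a non-negative function, and they use it to bound recovery errors with constants that depend on the states. We compare two moments of that function instead, which takes one line. We have not found the resulting inequality in the literature. All three steps are proved in full below.

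The passage from the relative entropy bound to the smooth min-entropy is standard and is the same as in [7]. The covertness analysis and the converse of [7] do not depend on this bound, and we do not revisit them.

## II. Notation

Hilbert spaces are separable and may be infinite dimensional. We write $\log$ for the base-two logarithm, $[t]_+\triangleq\max(t,0)$, and $\phi\triangleq|\phi\rangle\langle\phi|$. The trace, Hilbert–Schmidt, and operator norms are $\|\cdot\|_1$, $\|\cdot\|_2$, and $\|\cdot\|_\infty$.

The fidelity is $F(\rho,\sigma)\triangleq\|\sqrt\rho\sqrt\sigma\|_1^2$. By Uhlmann's theorem [18], it is the largest squared overlap between purifications of $\rho$ and $\sigma$. It is invariant under isometries, multiplicative under tensor products, and non-decreasing under partial traces. The distance $C\triangleq\sqrt{1-F}$ obeys the triangle inequality.

Let $\rho^1=\sum_ip_i|e_i\rangle\langle e_i|$ and $\rho^0=\sum_jq_j|f_j\rangle\langle f_j|$ be states written in complete orthonormal eigenbases, and let $w_{ij}\triangleq|\langle e_i|f_j\rangle|^2$. Then $\sum_{i,j}w_{ij}p_i=\sum_{i,j}w_{ij}q_j=1$. The affinity and the relative entropy are

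$$
G(\rho^1,\rho^0)\triangleq\operatorname{tr}\big(\sqrt{\rho^1}\sqrt{\rho^0}\big)=\sum_{i,j}w_{ij}\sqrt{p_iq_j},\tag{1}
$$

$$
\mathbb D(\rho^1\|\rho^0)\triangleq(\log e)\sum_{i,j}w_{ij}\Big(p_i\ln\frac{p_i}{q_j}+q_j-p_i\Big).\tag{2}
$$

The terms of (2) lie in $[0,\infty]$, and (2) is the usual extension of $\operatorname{tr}\rho^1(\log\rho^1-\log\rho^0)$ to infinite dimension [19]. Since $|\operatorname{tr}M|\le\|M\|_1$, we have $G\le\sqrt F$. Finally, $\mathbb H^\epsilon_{\min}$ is the smooth min-entropy of [2].

## III. Covert QKD Setup

We recall the part of the model of [7] that concerns secrecy. Alice's transmitter $Q$ has an idle state $|0\rangle$ and a non-idle state $|\phi\rangle$, with $\langle\phi|0\rangle\neq0$. A known memoryless channel that Eve does not control, the *probe*, maps them to $\rho_Q^0$ and $\rho_Q^1$. We set

$$
y\triangleq|\langle\phi|0\rangle|^2,\quad \delta_0\triangleq C(|0\rangle\langle0|,\rho_Q^0),\quad \delta_1\triangleq C(\phi,\rho_Q^1),\quad \delta\triangleq\delta_0+\delta_1.
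$$

In each of $\ell$ PPM symbols, Alice places $|\phi\rangle$ in one of $m_x$ positions, chosen independently and uniformly. When the position is $x$, the state after the probe is

$$
\widetilde\tau^x\triangleq(\rho_Q^0)^{\otimes(x-1)}\otimes\rho_Q^1\otimes(\rho_Q^0)^{\otimes(m_x-x)}.
$$

We also let $\widetilde\tau^0\triangleq(\rho_Q^0)^{\otimes m_x}$.

As in [7], Eve applies to every symbol the same arbitrary isometry $U:Q^{m_x}\to BE$. She forwards $B$ to Bob and keeps $E$. Define

$$
\tau^x_{BE}\triangleq U\widetilde\tau^xU^\dagger,\qquad \tau_{XE}\triangleq\frac1{m_x}\sum_{x=1}^{m_x}|x\rangle\langle x|\otimes\tau_E^x.
$$

Alice's data and Eve's observations are then in the state $\tau_{XE}^{\otimes\ell}$.

## IV. Protocol Analysis

### A. Security

Our correction to the data processing inequality, as a function of Bob's fidelity $f\in[0,1]$, is

$$
\Gamma(f)\triangleq\frac{\pi^2\log e}{4}\Big[\sqrt{1-yf}-\sqrt{1-y}-2\delta\Big]_+^2.\tag{3}
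$$

The correction in [7] is $-\log(1-\eta)$, for any $\eta\ge0$ such that

$$
f\le\aleph(\lambda,y)-2\sqrt{1-y}\,\delta-\delta^2,\tag{4}
$$

where

$$
\aleph(\lambda,y)\triangleq1-\Bigg(\sqrt{\frac{2\sqrt{1-y}\,\lambda+\lambda^2}{y}}+\lambda\Bigg)^2,
$$

$$
\lambda\triangleq2\delta_0+\sqrt{\eta+4\sqrt\eta\,\delta_1+4\delta_1^2}=2\delta+\sqrt\eta.
$$

We call such an $\eta$ *admissible for $f$*.

**Theorem 1.** *In the setup of Section III, let $f_x\triangleq F(\tau_B^x,\tau_B^0)$. For every isometry $U$ and every $\epsilon\in(0,1)$,*

$$
\begin{aligned}
\frac1\ell\,\mathbb H_{\min}^\epsilon(X^\ell|E^\ell)_{\tau^{\otimes\ell}}\ge{}&\log m_x-\mathbb D(\rho_Q^1\|\rho_Q^0)+\frac1{m_x}\sum_{x=1}^{m_x}\Gamma(f_x)\\
&-(2\log m_x+3)\sqrt{\frac{\log\frac1\epsilon+1}{\ell}}.
\end{aligned}\tag{5}
$$

*Moreover, $\Gamma(f_x)\ge-\log(1-\eta^x)$ for every $\eta^x$ admissible for $f_x$.*

**Remark 1.** Theorem 3 of [7] is printed without the factor $1/\ell$, and with $+\log(1-\eta^x)$ where its proof gives $-\log(1-\eta^x)$. Theorem 1 contains the form that the proof gives. It also implies the printed form, because $\log(1-\eta^x)\le0$ and the conditional min-entropy of classical data is non-negative.

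Theorem 1 follows from a bound for a single pair of states, whose last assertion is Theorem 4 of [7].

**Theorem 2.** *Let $A=A'A''$, $B$, and $E$ be possibly infinite-dimensional systems. Let $\rho_A^0,\rho_A^1$ be states such that*

$$
C(\phi^b_{A'}\otimes\nu_{A''},\rho_A^b)\le\delta_b,\qquad b=0,1,
$$

*for two pure states $\phi^0_{A'},\phi^1_{A'}$ and a state $\nu_{A''}$. Use $y\triangleq|\langle\phi^1|\phi^0\rangle|^2$ and $\delta\triangleq\delta_0+\delta_1$ in (3) and (4). Let $\mathcal N_{A\to B}$ be a channel with complementary channel $\mathcal E_{A\to E}$, and let $F_B\triangleq F(\mathcal N(\rho_A^1),\mathcal N(\rho_A^0))$. Then*

$$
\mathbb D(\mathcal E(\rho_A^1)\|\mathcal E(\rho_A^0))\le\mathbb D(\rho_A^1\|\rho_A^0)-\Gamma(F_B).\tag{6}
$$

*If $y>0$ and $\eta$ is admissible for $F_B$, then $2\delta+\sqrt\eta\le\frac12$ and $\Gamma(F_B)\ge-\log(1-\eta)$. In particular,*

$$
\mathbb D(\mathcal E(\rho_A^1)\|\mathcal E(\rho_A^0))\le\mathbb D(\rho_A^1\|\rho_A^0)+\log(1-\eta).\tag{7}
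$$

*Proof.* See Appendix A. ∎

**Remark 2.** Near-purity enters only through the last step of the proof. For any two states with fidelity $F_A\in(0,1)$ and affinity $G_A$, Lemmas 1 and 2 give (6) with $\Gamma(F_B)$ replaced by

$$
\frac{\pi^2\log e}{4(1-F_A)}\Big[\frac{F_A}{\sqrt{F_B}}-G_A\Big]_+^2.\tag{8}
$$

*Proof of Theorem 1.* Fix $x$. Apply Theorem 2 to $\widetilde\tau^x$ and $\widetilde\tau^0$, with $A'$ the $x$th position and $\nu=(\rho_Q^0)^{\otimes(m_x-1)}$. A common tensor factor changes neither $C$ nor $\mathbb D$. We therefore obtain the assertion about $\eta^x$, together with

$$
\mathbb D(\tau_E^x\|\tau_E^0)\le\mathbb D(\rho_Q^1\|\rho_Q^0)-\Gamma(f_x).
$$

The average of the left-hand side over $x$ equals $\mathbb I(X;E)_\tau+\mathbb D(\tau_E\|\tau_E^0)$, which is at least $\mathbb I(X;E)_\tau$. Hence

$$
\mathbb H(X|E)_\tau=\log m_x-\mathbb I(X;E)_\tau\ge\log m_x-\mathbb D(\rho_Q^1\|\rho_Q^0)+\frac1{m_x}\sum_x\Gamma(f_x).
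$$

We conclude, as in [7], with the asymptotic equipartition property [2, Corollary 3.3.7]. For a classical $X$ with $m_x$ values, it states that

$$
\frac1\ell\,\mathbb H_{\min}^\epsilon(X^\ell|E^\ell)_{\tau^{\otimes\ell}}\ge\mathbb H(X|E)_\tau-(2\log m_x+3)\sqrt{\frac{\log\frac1\epsilon+1}{\ell}}.
$$

This is stated in [2] for finite-dimensional $E$. Otherwise, apply it with $\epsilon'<\epsilon$ after a channel that truncates $E$ to a finite-dimensional subspace. Truncation does not decrease $\mathbb H(X|E)$. For a large enough subspace, the $\epsilon'$-ball around the truncated $\ell$-fold state lies in the $\epsilon$-ball around $\tau_{XE}^{\otimes\ell}$. Letting $\epsilon'\to\epsilon$ gives the same inequality. ∎

### B. Example

In the bosonic setting of [7], $|0\rangle$ is the vacuum, $|\phi\rangle$ is a coherent state, and the probe is a beam splitter with thermal noise. Thus $\rho_Q^0$ is thermal with some mean photon number $N>0$, and $\rho_Q^1$ is a copy of it with non-zero displacement. Here $\delta_0^2=N/(N+1)$. Since (4) forces $\delta\le1/4$, no $\eta$ is admissible when $N>1/15$.

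The correction (8) has no such restriction, and it may replace $\Gamma(f_x)$ in (5) by the same proof. The quantities $F_A$ and $G_A$ are then those of the pair $\rho_Q^1,\rho_Q^0$. These states do not commute, so $M=\sqrt{\rho_Q^1}\sqrt{\rho_Q^0}$ is not positive and $G_A=\operatorname{tr}M<\|M\|_1=\sqrt{F_A}$. The correction is positive whenever $f_x<(F_A/G_A)^2$. For every $N>0$, this threshold lies strictly above the value $f_x=F_A$ of a noiseless line to Bob.

## Appendix A: Proof of Theorem 2

Let $U:A\to BE$ be an isometry whose two marginal channels are $\mathcal N$ and $\mathcal E$. A subscript on $F$, $G$, or $\mathbb D$ names the system on which the two signals are compared, as in $G_E\triangleq G(\mathcal E(\rho_A^1),\mathcal E(\rho_A^0))$. By Uhlmann's theorem, we fix purifications $|\psi^b\rangle_{RBE}$ of $U\rho_A^bU^\dagger$ with

$$
|\langle\psi^1|\psi^0\rangle|^2=F_A.
$$

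We also set $c\triangleq\sqrt{1-y}$ and $a\triangleq c+\delta$. We need three lemmas, of which the first two hold for arbitrary input states.

**Lemma 1.** *If $\mathbb D_A<\infty$, then $\Delta\triangleq(\mathbb D_A-\mathbb D_E)\ln2$ is non-negative and*

$$
\frac{\pi^2}{4}(G_E-G_A)^2\le(1-F_A)\,\Delta.
$$

*Proof.* See Appendix A 1. ∎

**Lemma 2.** *We have $F_A\le G_E\sqrt{F_B}$.*

*Proof.* We follow [12, Theorem 1]. Take Schmidt decompositions

$$
|\psi^1\rangle=\sum_i\sqrt{p_i}\,|e_i\rangle_E|e_i'\rangle_{RB},\qquad|\psi^0\rangle=\sum_j\sqrt{q_j}\,|f_j\rangle_E|f_j'\rangle_{RB}.
$$

By the Cauchy–Schwarz inequality and (1),

$$
F_A=\Big|\sum_{i,j}\sqrt{p_iq_j}\,\langle e_i|f_j\rangle\langle e_i'|f_j'\rangle\Big|^2\le G_E\,G_{RB}.
$$

Finally, $G_{RB}\le\sqrt{F_{RB}}\le\sqrt{F_B}$. ∎

**Lemma 3.** *Under the hypotheses of Theorem 2, $G_A\le\sqrt{yF_A}+a\delta$.*

*Proof.* Let $P_b\triangleq\phi^b_{A'}\otimes\mathbf 1_{A''}$ and $P_b^\perp\triangleq\mathbf 1-P_b$. Then

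$$
\|P_0P_1\|_\infty=\sqrt y,\qquad\|P_0P_1^\perp\|_\infty=\|P_0^\perp P_1\|_\infty=c.
$$

Tracing out $A''$ gives $\operatorname{tr}(P_b\rho_A^b)=F(\phi^b_{A'},\rho^b_{A'})\ge1-\delta_b^2$, that is, $\|P_b^\perp\sqrt{\rho_A^b}\|_2\le\delta_b$. Expanding into four terms,

$$
G_A=\operatorname{tr}\Big(\sqrt{\rho_A^0}\,(P_0+P_0^\perp)(P_1+P_1^\perp)\sqrt{\rho_A^1}\Big)\le\sqrt{yF_A}+c\delta_1+c\delta_0+\delta_0\delta_1.
$$

Here the first term is bounded by $\|P_0P_1\|_\infty\|\sqrt{\rho_A^1}\sqrt{\rho_A^0}\|_1$. The other three are bounded using $|\operatorname{tr}(KLM)|\le\|K\|_2\|L\|_\infty\|M\|_2$ and $(P_b^\perp)^2=P_b^\perp$. Their sum is at most $c\delta+\delta^2=a\delta$. ∎

*Proof of Theorem 2.* Let $r\triangleq\sqrt{1-yF_B}-a-\delta$. Inequality (6) is trivial if $\mathbb D_A=\infty$, and otherwise it reads $\Delta\ge\frac{\pi^2}4[r]_+^2$. Since $\Delta\ge0$, we may assume $r>0$.

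The triangle inequality for $C$ gives $1-F_A\le a^2$. Therefore

$$
F_A-yF_B\ge(a+\delta+r)^2-a^2>2a(\delta+r).\tag{A1}
$$

In particular, $F_B\ge F_A>0$. Also $a>0$, since otherwise $y=F_A=F_B=1$, contradicting (A1). We then have

$$
G_E-\sqrt{yF_A}\overset{(a)}{\ge}\frac{F_A-\sqrt{F_A\,yF_B}}{\sqrt{F_B}}\overset{(b)}{\ge}\frac{F_A-yF_B}{2\sqrt{F_B}}\overset{(c)}{\ge}a(\delta+r),
$$

where $(a)$ is Lemma 2, $(b)$ is the arithmetic–geometric mean inequality, and $(c)$ follows from (A1) and $F_B\le1$. By Lemma 3, $G_E-G_A\ge ar$. Lemma 1 now gives $\frac{\pi^2}4a^2r^2\le a^2\Delta$, which proves (6).

It remains to compare (3) with (4). Let $\eta$ be admissible for $F_B$, and set $u\triangleq2c\lambda+\lambda^2$. By (4),

$$
0\le F_B\le1-\big(\sqrt{u/y}+\lambda\big)^2.
$$

Since $\sqrt{u/y}\ge\lambda$, this forces $\lambda\le\frac12$, and hence $\eta\le\frac14$. It also gives $yF_B\le y-u=1-(c+\lambda)^2$, so that $r\ge\lambda-2\delta=\sqrt\eta$. Thus

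$$
\Gamma(F_B)\ln2\ge\frac{\pi^2}4\eta\ge\frac\eta{1-\eta}\ge-\ln(1-\eta),
$$

and (7) follows. ∎

### 1. Proof of Lemma 1

For a pair of states written as in Section II and for $s>0$, define

$$
k(s)\triangleq\sum_{i,j}w_{ij}\frac{p_iq_j}{p_i+s^2q_j},\tag{A2}
$$

with $0/0\triangleq0$. Only non-zero eigenvalues contribute, so $k$ is invariant under isometries.

We first show that $k$ cannot decrease under a partial trace. As in [13, 14],

$$
k(s)=\inf_Z\Big\{s^{-2}\operatorname{tr}\big(\rho^1ZZ^\dagger\big)+\operatorname{tr}\big(\rho^0(\mathbf 1-Z)^\dagger(\mathbf 1-Z)\big)\Big\},\tag{A3}
$$

where $Z$ ranges over bounded operators. Indeed, with $z_{ij}\triangleq\langle e_i|Z|f_j\rangle$, the expression in braces is

$$
\sum_{i,j}\Big(s^{-2}p_i|z_{ij}|^2+q_j\big|\langle e_i|f_j\rangle-z_{ij}\big|^2\Big),
$$

and the minimum of each term over $z_{ij}$ is the corresponding term of (A2). In infinite dimension, use the minimizers for $i,j\le J$ and zero elsewhere. The excess over $k(s)$ is at most a tail of the convergent series $\sum w_{ij}q_j$, which vanishes as $J\to\infty$.

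Tracing out a subsystem amounts to restricting (A3) to operators of the form $\mathbf 1\otimes Z$, so it can only increase $k$. Starting from the pure states $\psi^1,\psi^0$ and tracing out $R$, $B$, and $E$ in turn, we obtain

$$
\frac{F_A}{1+s^2}\le k_A(s)\le k_E(s)\le\frac1{1+s^2}.
$$

The function $h\triangleq k_E-k_A$ therefore satisfies

$$
0\le h(s)\le1-F_A.\tag{A4}
$$

We next express $G$ and $\mathbb D$ through $k$. For $p,q\ge0$,

$$
\int_0^\infty\frac{pq}{p+s^2q}\,ds=\frac\pi2\sqrt{pq},
$$

$$
\int_0^\infty\Big(\frac{s^2p+q}{(1+s^2)^2}-\frac{pq}{p+s^2q}\Big)2s\,ds=p\ln\frac pq+q-p.
$$

The last bracket equals $s^2(p-q)^2/\big((1+s^2)^2(p+s^2q)\big)$, so both integrands are non-negative. We may thus sum with weights $w_{ij}$ under the integral signs. By (1) and (2),

$$
\frac\pi2\,G=\int_0^\infty k(s)\,ds,\qquad\mathbb D\ln2=\int_0^\infty\Big(\frac1{1+s^2}-k(s)\Big)2s\,ds.
$$

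In particular, $\mathbb D_E\le\mathbb D_A<\infty$, and subtraction gives

$$
\frac\pi2(G_E-G_A)=\int_0^\infty h(s)\,ds,\qquad\Delta=\int_0^\infty2s\,h(s)\,ds.
$$

Finally, by (A4),

$$
\Big(\int_0^\infty h(s)\,ds\Big)^2=2\int_0^\infty h(s)\int_0^sh(t)\,dt\,ds\le(1-F_A)\int_0^\infty2s\,h(s)\,ds,
$$

which is the claim. ∎

## References

[1] C. H. Bennett and G. Brassard, in *Proc. IEEE Int. Conf. on Computers, Systems and Signal Processing* (Bangalore, 1984), pp. 175–179.

[2] R. Renner, "Security of quantum key distribution," Int. J. Quantum Inf. **6**, 1 (2008).

[3] B. A. Bash, D. Goeckel, and D. Towsley, IEEE J. Sel. Areas Commun. **31**, 1921 (2013).

[4] B. A. Bash, A. H. Gheorghe, M. Patel, J. L. Habif, D. Goeckel, D. Towsley, and S. Guha, Nat. Commun. **6**, 8626 (2015).

[5] J. M. Arrazola and V. Scarani, Phys. Rev. Lett. **117**, 250503 (2016).

[6] M. Tahmasbi and M. R. Bloch, Phys. Rev. A **99**, 052329 (2019).

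[7] M. Tahmasbi and M. R. Bloch, "Toward undetectable quantum key distribution over bosonic channels," arXiv:1904.12363.

[8] M. M. Wilde, "Recoverability in quantum information theory," Proc. R. Soc. A **471**, 20150338 (2015).

[9] M. Junge, R. Renner, D. Sutter, M. M. Wilde, and A. Winter, Ann. Henri Poincaré **19**, 2955 (2018).

[10] D. Sutter, M. Tomamichel, and A. W. Harrow, "Strengthened monotonicity of relative entropy via pinched Petz recovery map," arXiv:1507.00303.

[11] T.-H. Yang, "Quantum data processing equality," arXiv:2609.33815.

[12] B. Baumgartner, "An inequality for the trace of matrix products, using absolute values," arXiv:1106.6189.

[13] W. Pusz and S. L. Woronowicz, Rep. Math. Phys. **8**, 159 (1975).

[14] H. Kosaki, "Relative entropy of states: a variational expression," J. Operator Theory **16**, 335 (1986).

[15] E. A. Carlen and A. Vershynina, "Recovery map stability for the data processing inequality," arXiv:1710.02409.

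[16] L. Gao and M. M. Wilde, "Recoverability for optimized quantum $f$-divergences," arXiv:2008.01668.

[17] D. Petz, "Quasi-entropies for finite quantum systems," Rep. Math. Phys. **23**, 57 (1986).

[18] A. Uhlmann, Rep. Math. Phys. **9**, 273 (1976).

[19] G. Lindblad, Commun. Math. Phys. **33**, 305 (1973).
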